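\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}

\title{Rank one bipartite 0-1 quadratic programming with path, assignment or
precedence constraints: conditional lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The bipartite unconstrained 0-1 quadratic programming problem (BQP01)
is polynomially solvable when its cost matrix has fixed rank. We ask whether this
survives when the variables must describe paths or assignments, or obey
precedence constraints. Our main result embeds any instance of BQP01 with $m$ rows
and length $S$ in a rank one problem of length $2^{O(\sqrt m)}S^{O(1)}$ on the
paths of a planar grid. The construction shows that, unless
$\mathrm{FPT}=\mathrm{W}[2]$, there is no polynomial algorithm for the rank one
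bilinear path and assignment problems, the minimum product path and assignment
problems, the mean-risk shortest path problem, or the problem of finding the path
most likely to meet a deadline under independent normal travel times. If
satisfiability of CNF formulas of polynomial size requires exponential time, none
of them can be solved in time $N^{o(\log N)}$, where $N$ is the input length. For
the path problems this matches the known algorithms. Under the same assumption,
the optimal exponent for paths in acyclic graphs and fixed rank $p$ is
$\Theta(p\log N)$. With precedence constraints, rank one is already NP-hard.
\end{abstract}

\section{Introduction}

Let $\F_1$ and $\F_2$ be families of 0-1 vectors. We consider the problem
\begin{flalign*}
\mbox{BQP$(\F_1,\F_2)$:\hspace{1cm}}&\mbox{Maximize } x^TQy+cx+dy&\\
&\mbox{Subject to } x\in\F_1,\ y\in\F_2,&
\end{flalign*}
where $Q$ is a rational matrix and $c,d$ are rational row vectors. The case
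$\F_1=\{0,1\}^m$, $\F_2=\{0,1\}^n$ is BQP01. Although BQP01 is NP-hard, Punnen,
Sripratak and Karapetyan~\cite{psk} solved it in polynomial time in three
situations: when $Q$ has fixed rank, when $m=O(\log n)$, and when $Q$ has a
\emph{negative eliminator} of size $O(\log n)$, that is, a set of that many rows
and columns containing all its negative entries. They asked what happens when the
last two parameters lie between $\log n$ and a power of $n$.

The fixed rank algorithm enumerates the breakpoints of a parametric linear
program. The method still works when just one side is
unconstrained~\cite{lcp}, and a similar enumeration works for the bases of a
matroid~\cite{onn}. It is natural to ask whether fixed rank is enough for the
other basic families over which linear optimization is easy, namely paths,
assignments and cuts. For assignments, \'Custi\'c, Sokol, Punnen and
Bhattacharya~\cite{bap} obtained an approximation scheme for fixed rank and an
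exact polynomial algorithm for rank one, both under further assumptions on the
data.

The rank one case is closely tied to three older problems on a single family
$\F$. In each, the two weight vectors are positive.
\begin{flalign*}
\mbox{PROD:\hspace{1cm}}&\mbox{Minimize } (uw)(vw)\mbox{ over } w\in\F.&\\
\mbox{RISK:\hspace{1cm}}&\mbox{Minimize } \mu w+\sqrt{\tau w}\mbox{ over } w\in\F.&\\
\mbox{ONTIME:\hspace{1cm}}&\mbox{Maximize } (T-\mu w)/\sqrt{\tau w}\mbox{ over } w\in\F.&
\end{flalign*}
PROD is the minimum weight product problem~\cite{kw,ggr}. If the arcs of a network
have independent normal travel times with means $\mu$ and variances $\tau$, then
RISK minimizes the mean plus the standard deviation of a route, and ONTIME
maximizes the probability of arriving by time $T$. In ONTIME we assume that some
solution has mean less than $T$.

For paths, Nikolova, Kelner, Brand and Mitzenmacher~\cite{nkbm} solved ONTIME in
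time $N^{O(\log N)}$, where $N$ denotes the input length throughout this paper.
Their method, which also applies to PROD and RISK, rests on Gusfield's bound for
the number of breakpoints of a parametric shortest path problem~\cite{gus}.
Approximation schemes are given in~\cite{kw,ggr,nik}. Carstensen~\cite{car1}
showed that Gusfield's bound is tight, Mulmuley and Shah~\cite{ms} simplified her
construction, and Gajjar and Radhakrishnan~\cite{gr} made it planar. Parametric
minimum cuts can have exponentially many breakpoints~\cite{car2}. These examples,
however, only defeat algorithms that visit every breakpoint. NP-hardness is known
for rank one problems over general polytopes~\cite{pv,mat}, but it cannot extend
to paths unless all of NP has quasi-polynomial algorithms. As far as we know, it
has remained open whether the path and assignment problems above are polynomially
solvable.

We answer this question negatively, assuming $\mathrm{FPT}\ne\mathrm{W}[2]$. The
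explanation lies in the intermediate range of~\cite{psk}. We show that BQP01 with
$O(\log^2n)$ rows, and no restriction on the rank, reduces to the rank one problem
on the paths of a planar grid. Conversely, the decision version of the fixed rank
problem on the paths of acyclic graphs reduces to BQP01 with a negative eliminator
of size $O(\log^2n)$. If satisfiability of CNF formulas of polynomial size
requires exponential time, it follows that the $N^{O(\log N)}$ path algorithms are
optimal up to the constant in the exponent, and that for rank $p$ on acyclic
graphs the optimal exponent is $\Theta(p\log N)$. The lower bounds also hold for
assignments, where we do not have a matching algorithm. For precedence constraints
and for directed cuts we prove NP-hardness.

Two ingredients have precedents. The use of rapidly decreasing weights to compare
a linear function with the square of another is due to Matsui~\cite{mat}, and the
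recursion with three copies of the previous level is modelled on the breakpoint
constructions of~\cite{car1,ms,gr}. The new ingredient is an exact way of
multiplying two quantities by means of arc weights (Lemma~\ref{mult}). It puts
quasi-polynomially many paths exactly on one parabola, so that they tie in a rank
one objective. It then lets an arbitrary instance of BQP01 break the tie.

\section{Related formulations}

All our lower bounds pass through the problem
\begin{flalign*}
\mbox{SQ$(p)$:\hspace{1cm}}&\mbox{Minimize } \Psi(w)=aw-\sum_{h=1}^p(b^hw)^2&\\
&\mbox{Subject to } w\in\F,&
\end{flalign*}
where $a,b^1,\ldots,b^p$ are integer row vectors. For $p=1$ we write $b=b^1$. We
first reduce SQ$(p)$ to the problems of the introduction.

\begin{lemma}\label{bil}
Let $Q=2\sum_h(b^h)^Tb^h$ and $c=d=-a$. Then $Q$ has rank at most $p$, and the
optimal value of BQP$(\F,\F)$ is $-2\min\Psi$.
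\end{lemma}
\begin{proof}
The objective equals $-\Psi(x)-\Psi(y)-\sum_h(b^hx-b^hy)^2$. It is maximized by
taking $x=y$ to be a minimizer of $\Psi$.
\end{proof}

\begin{lemma}\label{prod}
Let $p=1$, let every member of $\F$ have exactly $\ell\ge1$ ones, and let $\theta$
be an integer. In polynomial time one can find an integer $A$ and positive rational
vectors $u,v,\mu,\tau$ such that every $w\in\F$ satisfies $\mu w<2A$ and
\begin{equation}\label{tests}
\Psi(w)\le\theta\iff (uw)(vw)\le A^3+A/2\iff \mu w+\sqrt{\tau w}\le 2A .
\end{equation}
Moreover, every 0-1 vector with more than $\ell$ ones violates both of the last two
inequalities.
\end{lemma}
\begin{proof}
Subtract $\theta/\ell$ from each entry of $a$. We may then assume $\theta=0$, and
$\Psi$ is still integer valued on $\F$. Choose an integer
$H\ge\max(1,\|a\|_1,\|b\|_1)$, put $A=4\ell H^2$, and define
\[
u_e=\frac A\ell+b_e,\quad v_e=\frac{A^2}\ell-Ab_e+a_e,\quad
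\mu_e=\frac A\ell-b_e,\quad \tau_e=\frac{A^2}\ell+2Ab_e+a_e .
\]
These numbers are positive because $A/\ell=4H^2$. For $w\in\F$ we have
$2A-\mu w=A+bw>0$ and
\[
(uw)(vw)=A^3+A\Psi(w)+(aw)(bw),\qquad \tau w-(2A-\mu w)^2=\Psi(w).
\]
Since $|(aw)(bw)|\le H^2\le A/4$, this gives (\ref{tests}). If $w$ has more than
$\ell$ ones, then $uw$ and $\mu w$ are at least $A+4H^2-H\ge A+3$, while $vw$ and
$\tau w$ are at least $A^2+4AH^2-2AH-H>A^2$.
\end{proof}

The last inequality in (\ref{tests}) says that the objective of ONTIME with $T=2A$
is at least one. Thus an optimal solution of any one of PROD, RISK and ONTIME
decides whether $\min\Psi\le\theta$.

By the \emph{paths} of a graph we mean the incidence vectors of its simple paths
from a given source to a given sink. By \emph{assignments} we mean all permutation
matrices of a given order.

\begin{lemma}\label{assign}
An instance of SQ$(p)$ on the paths of a simple acyclic digraph, with at least one
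such path, can be transformed in polynomial time into an instance of SQ$(p)$ on
assignments with the same optimal value.
\end{lemma}
\begin{proof}
We use the standard transformation. Take a row for each vertex other than the sink
and a column for each vertex other than the source. The cell of an arc inherits
the weights of that arc, and each cell $(i,i)$ has all weights zero. By
acyclicity, the assignments using only these cells are exactly the paths completed
by diagonal cells. Give every other cell weight zero in each $b^h$ and weight
$2(\|a\|_1+\sum_h\|b^h\|_1^2)+1$ in $a$. An assignment using such a cell is worse
than every path.
\end{proof}

We shall embed BQP01 in SQ$(p)$ after grouping its rows into digits. For $B\ge2$
consider
\begin{flalign*}
\mbox{DIGIT:\hspace{1cm}}&\mbox{Maximize } f(x,y)=\sum_{k=1}^{r}c_k(x_k)
 +\sum_{j=1}^n y_j\Big(d_j+\sum_{k=1}^{r}q_{kj}(x_k)\Big)&\\
&\mbox{Subject to } x\in\{0,\ldots,B-1\}^r,\ y\in\{0,1\}^n,&
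\end{flalign*}
where the $d_j$ are integers and each function $c_k$, $q_{kj}$ is given as a table
of $B$ integers.

\begin{remark}\label{group}
An instance of BQP01 with integer data and at most $rD$ rows is an instance of
DIGIT with $r$ digits and $B=2^D$. Each digit lists the values of $D$ row
variables.
\end{remark}

DIGIT also expresses covering problems. Call $C=(C_1,\ldots,C_r)$, with
$C_k\subseteq\{0,\ldots,B-1\}$, a \emph{clause}, and say that $x$ \emph{satisfies}
$C$ if $x_k\in C_k$ for some $k$.

\begin{lemma}\label{cover}
Given a list of clauses, one can construct in polynomial time an instance of DIGIT
with the same digits in which $\max_yf(x,y)$ is the number of clauses satisfied by
$x$.
\end{lemma}
\begin{proof}
Fix a clause. Let $\chi_k$ be the indicator of $x_k\in C_k$, let $s=\sum_k\chi_k$,
and write $z^+=\max(z,0)$. From $\sum_{k\ne l}(\chi_k-\chi_l)^+=s(r-s)$ and
$s^2=s+2\sum_{t=1}^r(s-t)^+$ we obtain
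\[
\min(1,s)=s-(s-1)^+=\sum_{k\ne l}(\chi_k-\chi_l)^++(s-1)^+
 +2\sum_{t=2}^r(s-t)^+-(r-2)s .
\]
Since $z^+=\max_{y\in\{0,1\}}yz$, each positive part on the right is represented by
one column. The term $-(r-2)s$ is added to the tables $c_k$. Now sum over the
clauses.
\end{proof}

\section{Complexity of the fixed rank cases}

\subsection{Linearizing a square}

We want a function $a-b^2$ that vanishes on a large set of intended solutions and
is positive elsewhere. The next lemma, a variant of the argument in~\cite{mat},
builds one level by level. Its point is that the product of levels $l<k$ has to be
represented correctly only when levels $1,\ldots,l$ are as intended.

\begin{lemma}\label{square}
Let $s_k,e_k$ $(1\le k\le D)$ and $r_{lk}$ $(1\le l<k\le D)$ be integer valued
functions on a set, and let $M$ be a positive integer. Put $\delta_k=e_k-s_k^2$.
Suppose that at every point
\begin{enumerate}
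\item[(i)] $\delta_k\ge0$ for all $k$, and $|r_{lk}-s_ls_k|\le M$ for all $l<k$;
\item[(ii)] if $\delta_1=\cdots=\delta_l=0$, then $r_{lk}=s_ls_k$ for all $k>l$.
\end{enumerate}
With $R=D^2M+1$, define
\[
b=\sum_kR^{D-k}s_k,\qquad a=\sum_kR^{2(D-k)}e_k+2\sum_{l<k}R^{2D-l-k}r_{lk}.
\]
Then $a-b^2=0$ where all $\delta_k$ vanish, and $a-b^2\ge1$ everywhere else.
\end{lemma}
\begin{proof}
Expanding $b^2$ gives
\[
a-b^2=\sum_kR^{2(D-k)}\delta_k+2\sum_{l<k}R^{2D-l-k}(r_{lk}-s_ls_k).
\]
If all $\delta_k$ vanish, so does every term. Otherwise let $\kappa$ be the first
index with $\delta_\kappa>0$. The first sum is at least $R^{2(D-\kappa)}$. In the
second sum the terms with $l<\kappa$ vanish by (ii), and the others have
$l+k\ge2\kappa+1$. Hence $a-b^2\ge R^{2(D-\kappa)}(1-D^2M/R)>0$. Finally, $a-b^2$
is an integer.
\end{proof}

\subsection{Precedence constraints}

A \emph{precedence constraint} is an inequality $w_i\le w_j$ between two variables.
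Linear optimization under such constraints is a minimum cut problem. Products are
easy to represent in this setting, so it gives the simplest use of
Lemma~\ref{square}.

\begin{theorem}\label{prec}
BQP$(\F,\F)$ with $Q$ of rank one is NP-hard when $\F$ is defined by precedence
constraints. PROD, RISK and ONTIME are NP-hard when $\F$ is the family of
source--sink cuts of a digraph.
\end{theorem}
\begin{proof}
Let $f(x)$ be a multilinear quadratic function on $\{0,1\}^D$ with integer
coefficients. Maximizing $f$ is NP-hard. Introduce 0-1 variables $\alpha_k$ and
$\beta_k$, intended to equal $x_k$ and $1-x_k$, and put
\[
s_k=\alpha_k-\beta_k,\qquad e_k=1,\qquad
r_{lk}=\alpha_k+\beta_k-2\alpha_l\beta_k-2\beta_l\alpha_k .
\]
Then $\delta_k\ge0$, with equality exactly when $\alpha_k+\beta_k=1$. If
$(\alpha_l,\beta_l)=(1,0)$ then $r_{lk}=s_k$, and if $(\alpha_l,\beta_l)=(0,1)$ then
$r_{lk}=-s_k$. So Lemma~\ref{square} applies with $M=3$ and gives functions $a,b$,
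where $b$ is linear.

Obtain $F(\alpha,\beta)$ from $f$ by writing $\alpha_k$ for $x_k$, except that a
product $x_lx_k$ with a negative coefficient is written as
$\alpha_l-\alpha_l\beta_k$. Thus $F=f(\alpha)$ when all $\delta_k$ vanish, and all
products in $F$ have non-negative coefficients. Let $K$ be an integer exceeding
twice the sum of the absolute values of the coefficients of $F$. Then the minimum of
\[
(K^2a-F)-(Kb)^2
\]
is attained where all $\delta_k$ vanish, and equals $-\max f$.

Every product of two variables in $K^2a-F$ has a non-positive coefficient. Replace
each such product by a new 0-1 variable constrained to be at most each of its two
factors. This does not change the minimum. Up to an additive constant we now have
an instance of SQ$(1)$ with precedence constraints, and Lemma~\ref{bil} proves the
first assertion.

For the second, take a vertex for each variable, with an arc from the source and
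an arc to the sink, and add an arc $(i,j)$ for each constraint $w_i\le w_j$. Put the
variables equal to one on the source side. The feasible solutions correspond to the
cuts containing no constraint arc. Each of these cuts contains exactly one arc for
each variable, and it contains the arc from $i$ to the sink precisely when $w_i=1$.
Apply Lemma~\ref{prod} to this family, and give every constraint arc the weight
$2A^3$ in $u,v,\mu$ and $\tau$. A cut containing such an arc violates the last two
inequalities in (\ref{tests}), which completes the reduction.
\end{proof}

\subsection{Path constraints}

Let $G_L$ be the directed grid with vertex set $\{0,\ldots,L\}^2$, arcs that
increase one coordinate by one, source $(0,0)$ and sink $(L,L)$. It is planar and
acyclic, and each of its paths has $2L$ arcs. Our main result is the following.

\begin{theorem}\label{main}
Given an instance of DIGIT with $pD$ digits in base $B$ and $n$ columns, one can
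construct an instance of SQ$(p)$ on the paths of $G_L$, with $L\le(n+1)p\,3^DB$,
such that $\min\Psi=-\max f$. The construction takes time polynomial in $3^D$ and
the length of the given instance.
\end{theorem}

We describe the construction first. Divide the digits into $p$ groups, and denote
them by $x^h_k$ for $1\le h\le p$ and $1\le k\le D$. Their tables are $c^h_k$ and
$q^h_{kj}$. For each group define words recursively by
\[
W^h_0=\mbox{the empty word},\qquad
W^h_k=W^h_{k-1}\;U^h_k\;W^h_{k-1}\;V^h_k\;W^h_{k-1}.
\]
Put $Z=W^1_DW^2_D\cdots W^p_D$, and consider the word
\begin{equation}\label{word}
Z\;Y_1\;Z\;Y_2\;Z\cdots Z\;Y_n\;Z .
\end{equation}
Each occurrence of $U^h_k$ or $V^h_k$ occupies $B-1$ consecutive positions and is
called a \emph{block} of level $k$ in group $h$. Each $Y_j$ occupies one position.
The total number of positions is
\[
L=(n+1)p(3^D-1)(B-1)+n\le(n+1)p\,3^DB .
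\]
Let $\sigma_i=-1$ if position $i$ lies in a block $V^h_k$, and $\sigma_i=1$
otherwise. For a string $\xi\in\{0,1\}^L$, the \emph{height} after position $i$ is
\[
z_i=\sigma_1\xi_1+\cdots+\sigma_i\xi_i,\qquad z_0=0 .
\]
Call a function of $\xi$ \emph{local} if it has the form
$\sum_{i=1}^L\varphi_i(z_{i-1},\xi_i)$ with integer valued $\varphi_i$. Constants
are local, and so are integer combinations of local functions.

Local functions are linear functions on the paths of $G_L$. Indeed, the first $L$
steps of a path can be horizontal or vertical in any pattern. Associate with the
path the string $\xi$ in which $\xi_i=1$ when step $i$ is vertical and $\sigma_i=1$,
or when it is horizontal and $\sigma_i=-1$. Every string arises in this way. After
$i\le L$ steps the second coordinate is $z_i+|\{i'\le i:\sigma_{i'}=-1\}|$. Hence
the arc used in step $i$ determines $i$, $z_{i-1}$ and $\xi_i$, and we can give it
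the weight $\varphi_i(z_{i-1},\xi_i)$. The arcs of the last $L$ steps get weight
zero.

Say that level $k$ of group $h$ is \emph{consistent with value}
$x^h_k\in\{0,\ldots,B-1\}$ if, in every block of that level and group, $\xi$
consists of $x^h_k$ ones followed by zeros. A path cannot remember all the digits.
The next lemma shows that it can nevertheless multiply its current height by any
function of a digit, by spelling out that digit once more.

\begin{lemma}\label{mult}
Let $X$ be a copy of $W^h_l$ in (\ref{word}), with $l\ge1$. Let $z(X)$ be the height
just before $X$, and let $i_1<\cdots<i_{B-1}$ be the positions of the block $U^h_l$
of $X$. For $g:\{0,\ldots,B-1\}\to\mathbb Z$ define the local function
\[
\Pi(X,g)=g(0)z(X)+\sum_{t=1}^{B-1}\big(g(t)-g(t-1)\big)\,\xi_{i_t}\,(z_{i_t-1}-t+1).
\]
If levels $1,\ldots,l$ of group $h$ are consistent, then the height at the end of
$X$ is $z(X)$, and $\Pi(X,g)=g(x^h_l)\,z(X)$.
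\end{lemma}
\begin{proof}
For each $k\le l$, the word $X$ contains equally many blocks $U^h_k$ and $V^h_k$.
They change the height by $x^h_k$ and $-x^h_k$ respectively, which proves the first
assertion. The same reasoning, applied to the initial copy of $W^h_{l-1}$ in $X$,
shows that the height just before position $i_1$ is $z(X)$. So for $t\le x^h_l$ we
have $\xi_{i_t}=1$ and $z_{i_t-1}=z(X)+t-1$, while for $t>x^h_l$ we have
$\xi_{i_t}=0$. The sum therefore telescopes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We first enforce consistency. Fix a group $h$ and omit it from the notation. Let
$\nu_k$ be the number of blocks of level $k$. For a block $\Gamma$, let
$\xi_{\Gamma,t}$ be its $t$th bit, $|\Gamma|$ its number of ones, and
$\sigma_\Gamma$ the common sign of its positions. With $\Gamma$ ranging over the
blocks of level $k$, define the local functions
\[
s_k=\sum_\Gamma|\Gamma|,\qquad
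e_k=\nu_k\sum_\Gamma\sum_{t=1}^{B-1}(2t-1)\xi_{\Gamma,t}.
\]
The inner sum is at least $|\Gamma|^2$, with equality exactly when the ones of
$\Gamma$ come first. Together with the Cauchy--Schwarz inequality this gives
\[
e_k\ge\nu_k\sum_\Gamma|\Gamma|^2\ge s_k^2 .
\]
Thus $\delta_k=e_k-s_k^2\ge0$, and $\delta_k=0$ if and only if level $k$ is
consistent. In that case $s_k=\nu_kx_k$.

Let $l<k$. Every block $\Gamma$ of level $k$ stands between two copies of $W_{k-1}$,
and $W_{k-1}$ both begins and ends with $W_l$. So there is a copy $X^-_\Gamma$ of
$W_l$ immediately before $\Gamma$ and a copy $X^+_\Gamma$ immediately after it. With
$\mathrm{id}(t)=t$, define the local function
\[
r_{lk}=\nu_l\sum_\Gamma\sigma_\Gamma
 \big(\Pi(X^+_\Gamma,\mathrm{id})-\Pi(X^-_\Gamma,\mathrm{id})\big).
\]
Suppose that levels $1,\ldots,l$ are consistent, all other bits being arbitrary. By
Lemma~\ref{mult}, the height just before $\Gamma$ is $z(X^-_\Gamma)$, so that
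$z(X^+_\Gamma)-z(X^-_\Gamma)=\sigma_\Gamma|\Gamma|$. The same lemma now gives
\[
r_{lk}=\nu_l\sum_\Gamma x_l|\Gamma|=s_ls_k .
\]
On every string we have $|\Pi(X,\mathrm{id})|\le2L^2$, $\nu_k\le L$ and
$0\le s_k\le L$, whence $|r_{lk}-s_ls_k|\le5L^4$. Lemma~\ref{square} therefore
provides local functions $a^h,b^h$ such that $a^h-(b^h)^2$ is zero if all levels of
group $h$ are consistent, and is at least one otherwise.

Next we represent $f$. Call $\xi$ consistent if all levels of all groups are
consistent, and let $y_j$ be its bit at $Y_j$. The consistent strings correspond
bijectively to the solutions $(x,y)$ of DIGIT. Number the copies of $Z$ as
$Z_0,\ldots,Z_n$, so that $Y_j$ lies between $Z_{j-1}$ and $Z_j$. Let $X^h_{kj}$ be
the copy of $W^h_k$ with which the factor $W^h_D$ of $Z_j$ begins. In a consistent
string each factor $W^h_D$ leaves the height unchanged, so
$z(X^h_{kj})=y_1+\cdots+y_j$. By Lemma~\ref{mult},
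\[
\Pi(X^h_{kj},q^h_{kj})-\Pi(X^h_{k,j-1},q^h_{kj})=y_j\,q^h_{kj}(x^h_k).
\]
The term $d_jy_j$ is local. Also, for any one block $\Gamma$ of level $k$ in group
$h$, a consistent string satisfies
\[
c^h_k(x^h_k)=c^h_k(0)+\sum_{t=1}^{B-1}\big(c^h_k(t)-c^h_k(t-1)\big)\xi_{\Gamma,t}.
\]
Adding these expressions, we obtain a local function $F$ that equals $f(x,y)$ on
every consistent string.

Regard $F$ as a vector of arc weights, put $K=2\|F\|_1+1$, and let
\[
\Psi=\Big(K^2\sum_{h=1}^pa^h-F\Big)-\sum_{h=1}^p(Kb^h)^2 .
\]
This is an instance of SQ$(p)$. On a consistent string
$\Psi=-f(x,y)\le\|F\|_1$, and on any other string $\Psi\ge K^2-\|F\|_1>\|F\|_1$.
Hence $\min\Psi=-\max f$. The grid has $O(L^2)$ arcs, each arc weight is an explicit
sum of polynomially many terms, and the powers of $R$ in Lemma~\ref{square} have
$O(D\log L)$ bits. This proves the time bound.
\end{proof}

The bipartite structure of BQP01 is what keeps this construction small. Each level
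triples the length of the word, but the variables $y_j$ are never multiplied by one
another. They need no levels of their own, and contribute only a factor $n+1$.

\subsection{Lower bounds for paths and assignments}

We use two assumptions. The first is $\mathrm{FPT}\ne\mathrm{W}[2]$. Equivalently,
there is no algorithm that decides whether a graph has a dominating set of size at
most $k$ in time $\phi(k)N^{O(1)}$ with $\phi$ computable~\cite{df}. The second is
the following.
\begin{quote}
(H) There are constants $\gamma,\eta>0$ such that satisfiability of CNF formulas
with $m$ variables and at most $m^\gamma$ clauses, of unrestricted width, cannot be
decided in time $O(2^{\eta m})$.
\end{quote}
We avoid the Exponential Time Hypothesis, which concerns clauses of bounded width,
because recent preprints announce its refutation (see~\cite{eth}). To our knowledge
both assumptions above remain open. Logarithms are to base two.

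\begin{theorem}\label{lower}
Let P be one of the following problems:
\begin{itemize}
\item BQP$(\F,\F)$ with $Q$ of rank one, where $\F$ consists of the paths of a
directed grid or of the assignments of a given order;
\item PROD, RISK or ONTIME on the paths of a directed or undirected grid, or on
assignments.
\end{itemize}
Then the following hold.
\begin{enumerate}
\item[(a)] If P is polynomially solvable, then $\mathrm{FPT}=\mathrm{W}[2]$.
Moreover, instances of BQP01 with $m$ rows and length $S$ can then be solved in time
$2^{O(\sqrt m)}S^{O(1)}$, which is polynomial for $m=O(\log^2n)$.
\item[(b)] Under (H) there is an $\varepsilon>0$ such that P cannot be solved in time
$O(N^{\varepsilon\log N})$. With the same $\varepsilon$, for every fixed $p$,
BQP$(\F,\F)$ with $Q$ of rank at most $p$ cannot be solved in time
$O(N^{\varepsilon p\log N})$, either on the paths of directed grids or on assignments.
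\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{bil}, \ref{prod} and~\ref{assign}, the question whether
$\min\Psi\le\theta$ for an instance of SQ$(1)$ on $G_L$ reduces in polynomial time to
P. For the undirected grid, note that a path between the two corners which is not a
path of $G_L$ has more than $2L$ edges. The last assertion of Lemma~\ref{prod}
excludes it. Likewise, SQ$(p)$ reduces to the rank $p$ problems by Lemmas~\ref{bil}
and~\ref{assign}.

(a) Given a graph on $B\ge2$ vertices and an integer $k$, take $k$ digits, each
naming a vertex. For each vertex take the clause all of whose components are the
closed neighbourhood of that vertex. All clauses can be satisfied if and only if
there is a dominating set of size at most $k$. Lemma~\ref{cover} and
Theorem~\ref{main}, with $p=1$ and $D=k$, reduce this question to P in time
$2^{O(k)}B^{O(1)}$. Hence $\mathrm{FPT}=\mathrm{W}[2]$.

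For BQP01, clear denominators and apply Remark~\ref{group} and Theorem~\ref{main}
with $p=1$ and $r=D=\lceil\sqrt m\,\rceil$. Then $L\le(n+1)6^D$, so the optimal value
can be compared with any threshold within the stated time. Binary search, followed
by fixing the variables one at a time, yields an optimal solution.

(b) Take a formula as in (H) and put $D=\lceil\sqrt{m/p}\,\rceil$. Group its
variables into $pD$ digits in base $B=2^D$, adding dummy variables if necessary. Each
clause of the formula becomes a clause in the sense of Lemma~\ref{cover}. That lemma
and Theorem~\ref{main} give a grid with $L\le6^Dm^{O(1)}$ and weights of $m^{O(1)}$
bits. The final instance consists of $L^{O(1)}$ numbers, where the exponent is
absolute. Its length therefore satisfies
\[
\log N\le C\sqrt{m/p}+O(\log m)
\]
with an absolute constant $C$, and it is constructed in time $2^{O(\sqrt m)}$. An
$O(N^{\varepsilon p\log N})$ algorithm would decide satisfiability in time
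$2^{\varepsilon C^2m+o(m)}$. This contradicts (H) for $\varepsilon=\eta/(2C^2)$,
which does not depend on $p$. The assertion about P is the case $p=1$.
\end{proof}

\begin{remark}
Much less than (H) suffices for a slightly weaker bound. By the same proof, an
algorithm for P running in time $2^{O((\log N)^{\rho})}$, with $1\le\rho<2$, would
decide satisfiability of CNF formulas with $m$ variables and polynomially many
clauses in time $2^{O(m^{\rho/2})}$.
\end{remark}

\begin{remark}
Large weights are unavoidable. For $p=1$ we have
$\Psi(w)=\min_\lambda\{\lambda^2+(a-2\lambda b)w\}$, so SQ$(1)$ reduces to one linear
problem for each integer $\lambda$ with $|\lambda|\le\|b\|_1$. The instances obtained
above from dominating sets and from formulas have weights of $O(\log^2N)$ bits.
\end{remark}

\subsection{Upper bounds for paths}

The algorithm in part (a) below is Gusfield's doubling argument~\cite{gus} with $p$
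parameters, combined with the enumeration principle of~\cite{psk}. We claim no
novelty for it. It shows that Theorem~\ref{lower}(b) is tight for paths, and its form
is needed for part (b).

\begin{theorem}\label{upper}
Fix $p$. Let $Q$ have rank at most $p$, and let $\F_1,\F_2$ be the paths of two
acyclic digraphs.
\begin{enumerate}
\item[(a)] BQP$(\F_1,\F_2)$ can be solved in time $N^{O(p\log N)}$.
\item[(b)] Deciding whether its optimal value reaches a given threshold reduces in
polynomial time to BQP01 with a negative eliminator of size $O(\log^2n)$, where $n$
is the number of columns.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Write $Q=\sum_{h=1}^p(\alpha^h)^T\beta^h$. For fixed $y$, an optimal $x$ is a
longest path for the weights $c+\sum_h\lambda_h\alpha^h$, where $\lambda_h=\beta^hy$.
It is thus enough to list a set of paths that contains a longest one for every
$\lambda\in\mathbb R^p$, and to compute the best $y$ for each listed path.

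Let the first digraph have $\nu$ vertices and, after subdivision, no parallel arcs. We
build a tree whose nodes are full-dimensional polyhedra in $\mathbb R^p$. For every
ordered pair of vertices joined by a directed path with at most $2^i$ arcs, a node at
depth $i$ stores one such path that is longest among them throughout the polyhedron.
The root is $\mathbb R^p$, and it stores the arcs and the paths with no arcs.

Consider a node at depth $i$. For each pair and each $\lambda$ in the node, a longest
path with at most $2^{i+1}$ arcs is found among at most $\nu$ concatenations of two
stored paths. These concatenations are paths because the digraph is acyclic. Comparing
their lengths, for all pairs, defines at most $\nu^4$ hyperplanes. The children of the
node are the closures of the full-dimensional cells into which the hyperplanes divide
it. They cover the node, and on each of them one concatenation is longest for each
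pair. There are at most $(\nu^4+1)^p$ children, and they can be listed in polynomial
time by linear programming. The $\nu^{O(p\log\nu)}$ nodes at depth
$\lceil\log\nu\rceil$ supply the required paths.

(b) A leaf of the tree is specified by $O(p\log^2\nu)$ bits. From these bits one can
compute its path, the best $y$ and the objective value in polynomial time. The
threshold question therefore reduces to the satisfiability of a Boolean circuit of
polynomial size with $O(\log^2N)$ inputs. We may assume that the circuit consists of
binary AND gates $1,\ldots,J$ in topological order, whose arguments may be negated,
and that gate $J$ is the output.

For an input take one variable $w$, and let $\bar w$ stand for $1-w$. For a gate $g$
take two independent variables $z_g,\bar z_g$. Negation interchanges the two members
of a pair. If the arguments of $g$ are represented by $(w,\bar w)$ and $(w',\bar w')$,
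put
\[
T_g=z_g(2w+2w'-3)+\bar z_g(2\bar w+2\bar w'-1)+2\bar w(w'-1).
\]
Always $T_g\le4$. Suppose that $\bar w=1-w$ and $\bar w'=1-w'$. Then
\[
T_g=(z_g-\bar z_g)(2w+2w'-3)-2\bar w\bar w' ,
\]
which equals one if $z_g=ww'$ and $\bar z_g=1-ww'$, and is at most zero otherwise.
Consider
\[
\Phi=z_J+\sum_{g=1}^J5^{J-g}(T_g-1).
\]
If all gates are evaluated correctly, $\Phi$ is the output of the circuit. If $g$ is
the first incorrect gate, the sum is at most $-5^{J-g}+3(5^{J-g}-1)/4\le-1$, so
$\Phi\le0$. Hence $\max\Phi\ge1$ if and only if the circuit is satisfiable.

In the definition of $T_g$, every product of two symbols has a positive coefficient.
Replace each such product $\omega\omega'$ by $y(\omega+\omega'-1)$ with a new 0-1
variable $y$. This does not change $\max\Phi$. Up to a constant, the result is an
instance of BQP01 whose columns are the new variables. Negative entries of its matrix
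arise only from the substitutions $\bar w=1-w$ for inputs, so the input rows form a
negative eliminator. Adding zero columns ensures $n\ge N$.
\end{proof}

\section{Conclusion}

Under the stated assumptions, fixed rank leads to three different behaviours. The
problem is polynomial on the cube~\cite{psk}, quasi-polynomial and no better on the
paths of acyclic graphs, and NP-hard under precedence constraints. The rank one path
problem lies between two of the intermediate cases of BQP01. It is at least as hard
as the case of $O(\log^2n)$ rows, and its decision version is no harder than the case
of a negative eliminator of size $O(\log^2n)$.

For assignments we have proved only the lower bound. We do not know whether the rank
one assignment problem is NP-hard or has a quasi-polynomial algorithm. A
quasi-polynomial bound on the number of vertices of two-dimensional projections of
the assignment polytope, a quantity studied in~\cite{hy}, would give such an
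algorithm.

\end{document}
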